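# QUADRATIC CONVERGENCE WITH A DELAY OF OPTIMAL ORDER FOR A CLASS OF CONVEX MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Second order methods are studied for minimizing the maximum of $m$ convex functions of $n$ variables. The Hessians are locally Lipschitz continuous, one function is strongly convex, and a curvature condition is imposed at the solution. The condition is automatic when all the functions are strongly convex, and it involves neither strict complementarity nor independence of gradients.

A corrected form of the Polak-Mayne-Higgins algorithm is shown to converge globally. In a neighborhood of the solution, all but at most $25m$ of its steps are quadratic. The neighborhood and the rate constant depend only on the smoothness and curvature bounds. A second, much more expensive algorithm has $O(d\log(2m/d))$ exceptional steps, where $d=\min\{m,n\}$. A matching lower bound is proved for all methods, deterministic or randomized, which use function values, gradients and Hessians. The local evaluation complexity of the class is thus determined, with its exact leading term and the order of its second term.

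## KEY WORDS

min-max problem, degeneracy, quadratic convergence, evaluation complexity.

## 1. INTRODUCTION

This paper is concerned with the problem

$$\mathbf P:\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline m}f^j(x), \tag{1.1}$$

where $\underline m\triangleq\{1,\dots,m\}$ and the $f^j$ are convex, with locally Lipschitz continuous Hessians. Polak, Mayne and Higgins [12] proposed to compute a search direction by minimizing the maximum of the quadratic Taylor polynomials of the $f^j$. When one of the functions is strongly convex, their algorithm converges globally. Under strict complementarity at every multiplier and second order sufficiency, they proved that $\|x_i-\hat x\|\le\bar K\eta^{2^i}$, with $\eta<1$, for starting points near the solution $\hat x$ [12, Theorems 3.7 and 3.9].

The neighborhood and the constants in this estimate come from the inverse of a Jacobian, and they deteriorate as the problem approaches degeneracy. The reason can be seen in $\max\{(x-\gamma)^2,(x+\gamma)^2\}$, with $\gamma>0$. Raising one function by $\delta$ moves the minimizer by $\min\{\delta/(4\gamma),\gamma\}$. In general, Taylor polynomials formed at a distance $r$ from the solution have errors of order $r^3$. Such errors displace the minimizer by much more than $r^2$ when $r^2\ll\gamma\ll r$. We ask how much of the quadratic rate can be guaranteed without any control of quantities such as $\gamma$.

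Several lines of work bear on this question. For strongly convex functions, Q-order $3/2$ holds without complementarity or independence assumptions, even for semi-infinite problems [13]; see also [14]. In [1] the same order is obtained for nonlinear programs under quadratic growth and the Mangasarian-Fromovitz condition. Quadratic rates for methods with quadratically constrained subproblems are proved in [5, 15]. Stabilized sequential quadratic programming [7, 17], and methods which identify the active constraints and treat them as equations [8, 18], converge quadratically with dependent gradients. All these quadratic rates concern an individual problem, and they are not uniform over problems with given smoothness and curvature. Local rates for methods which cannot evaluate the $f^j$ separately are given in [6, 9], and global rates for high order methods in [3]. For one smooth, strongly convex function, lower bounds of order $\log\log(1/\varepsilon)$ are known [2, 11]. To our knowledge, the best uniform order in the literature on **P** is $3/2$, which corresponds to about $1.71\log_2\log(1/\varepsilon)$ evaluations for accuracy $\varepsilon$.

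We work with the class defined by Assumptions 2.1, 3.1 and 3.2, in which one number $K$ bounds smoothness and curvature. For a suitable $K$, it contains any given problem covered by the convex rate theorem of [12], and any given problem with strongly convex $f^j$. Let

$$d\triangleq\min\{m,n\},\qquad \Lambda\triangleq d\log_2(2m/d). \tag{1.2}$$

There is an absolute constant $p$ for which the following hold when the initial error is at most $\rho\le K^{-p}$.

(i) Algorithm 2.1 satisfies $\|x_{i+1}-\hat x\|\le2K^3\|x_i-\hat x\|^2$ for all but at most $25m$ indices $i$ (Theorem 3.6). It adds a linear least squares problem and a convex projection to the iteration of [12]. It is globally convergent and scale invariant, and it does not use $K$.

(ii) Algorithm 4.1, which uses $K$, satisfies the same inequality with constant $112K^6$ for all but at most $41\Lambda$ indices (Theorem 5.1).

(iii) Let $0<\varepsilon\le\rho$ and $T\triangleq\log_2(\log\varepsilon/\log\rho)$. Up to an additive absolute constant, the worst case number of second order evaluations needed to locate $\hat x$ to within $\varepsilon$ is

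$$T+\Theta(\min\{T,\Lambda\}), \tag{1.3}$$

for deterministic and for randomized methods (Theorem 6.2).

Thus degeneracy delays Newton's rate by a number of steps which depends only on $m$ and $n$, and a delay of order $\Lambda$ is unavoidable. Algorithm 2.1 has a delay of optimal order when $m=O(n)$. Algorithm 4.1 has this property for all $m$ and $n$, but it solves a subproblem for every set of at most $n+1$ indices, so its interest is theoretical. All subproblems are assumed to be solved exactly. Non-convex problems are not treated.

Several devices are borrowed. The correction is a stabilized Newton step in the manner of [7, 17, 18], and the active set is estimated by a threshold, as in [4]. Small singular values are separated from large ones in [8]. Counting the scales at which progress can be slow is an idea used for linear programming in [16]. Algorithm 4.1 employs the weighted majority rule of [10]. The lower bound uses nested perturbations, in the tradition of [11], and the averaging principle of [19].

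## 2. THE ALGORITHM

The following hypothesis, which is that of [12, Section 2], is in force throughout.

**Assumption 2.1:** Each $f^j$ is convex and has a locally Lipschitz continuous Hessian $f^j_{xx}$, and $f^1$ is strongly convex. ■

Let $\Sigma$ be the unit simplex in $\mathbb R^m$, let $\hat\psi\triangleq\min\psi$, and let $\|h\|_x\triangleq\langle h,f^1_{xx}(x)h\rangle^{1/2}$. Norms without a subscript are Euclidean, and $B(c,r)$ is an open ball. For a given point $x$ and a nonempty $J\subset\underline m$, put

$$q^j(z)\triangleq f^j(x)+\langle\nabla f^j(x),z-x\rangle+\tfrac12\langle z-x,f^j_{xx}(x)(z-x)\rangle,\qquad \Psi_J\triangleq\max_{j\in J}q^j. \tag{2.1}$$

The function $\Psi\triangleq\Psi_{\underline m}$ is convex and coercive. Let $y(x)$ be its minimizer nearest to $x$ in $\|\cdot\|_x$, and put

$$v(x)\triangleq\Psi(y(x)),\qquad\theta(x)\triangleq v(x)-\psi(x)\le0,\qquad t(x)\triangleq\|y(x)-x\|_x. \tag{2.2}$$

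The vector $y(x)-x$ is a search direction of [12]. Note that $t(x)>0$ whenever $\theta(x)<0$.

When $\theta(x)<0$, we associate with each $J$ a *corrected point* $z_J(x)$, based on the guess that all the functions in $J$ are active at the solution. If $\Psi_J$ has no minimizer, we set $z_J(x)\triangleq y(x)$. Otherwise, let $y_J$ be its minimizer nearest to $x$ in $\|\cdot\|_x$, and let $v_J\triangleq\Psi_J(y_J)$ and $a^j\triangleq\nabla q^j(y_J)$. By optimality, there is a $\mu\in\Sigma$ such that

$$\sum_j\mu^ja^j=0,\qquad \mu^j=0\ \text{ unless } j\in J\text{ and }q^j(y_J)=v_J. \tag{2.3}$$

We take the one of least norm, and define

$$M\triangleq\sum_j\mu^j\big[f^j_{xx}(x)+a^j(a^j)^T\big], \tag{2.4}$$

$$z_J(x)\triangleq y_J+\operatorname*{argmin}_{w\in\mathbb R^n}\Big\{\langle w,Mw\rangle+t(x)^{-3/2}\sum_{j\in J}\big[q^j(y_J)+\langle a^j,w\rangle-v_J\big]^2\Big\}. \tag{2.5}$$

The minimum exists because the function is a nonnegative quadratic. If the minimizer is not unique, we take the one with least $\|w\|_x$. Finally, we define an estimate of the active set and a safeguard set:

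$$I(x)\triangleq\{j\in\underline m\mid q^j(y(x))\ge v(x)-t(x)\}, \tag{2.6}$$

$$C(x)\triangleq\big\{z\mid\Psi(z)\le v(x)+\min\{t(x)^{14/5},-\theta(x)/2\}\big\}. \tag{2.7}$$

The convex functions $\Psi_{I(x)}$ and $\Psi$ agree near $y(x)$. Hence $y_{I(x)}=y(x)$, and $z_{I(x)}(x)$ is obtained without solving a second min-max subproblem.

**Algorithm 2.1.**

*Data:* $x_0\in\mathbb R^n$, $\alpha\in(0,1/4]$, $\beta\in(0,1)$.

*Step 0:* Set $i=0$.

*Step 1:* Compute $y(x_i)$, $\theta(x_i)$ and $t(x_i)$. Stop if $\theta(x_i)=0$.

*Step 2:* Compute the proposal $z_i=z_{I(x_i)}(x_i)$.

*Step 3:* Let $x_i+h_i$ be the projection of $z_i$ onto $C(x_i)$ in the norm $\|\cdot\|_{x_i}$.

*Step 4:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\psi(x_i+\lambda h_i)-\psi(x_i)\le\lambda\alpha\theta(x_i). \tag{2.8}$$

*Step 5:* Put $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. ■

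If the algorithm stops, we continue the sequence as a constant one. Because of Step 3, global convergence does not depend on the proposal.

**Theorem 2.1:** Suppose that Assumption 2.1 holds, and let the $z_i$ in Step 2 be arbitrary. Then Step 4 is well defined, $\{x_i\}$ is bounded, and $\psi(x_i)$ decreases to $\hat\psi$.

**Proof:** The set $X\triangleq\{x\mid\psi(x)\le\psi(x_0)\}$ is compact. If $x\in X$ and $z\in C(x)$, then $q^1(z)\le\psi(x)$. By strong convexity of $f^1$, it follows that $\|z-x\|\le R$ for a fixed $R$, which we take to exceed the diameter of $X$. The Hessians are bounded on bounded sets, so there is a $b>0$ such that

$$|\psi(x+\lambda h)-\Psi(x+\lambda h)|\le b\lambda^2\qquad\forall\,x\in X,\ \|h\|\le R,\ \lambda\in[0,1]. \tag{2.9}$$

By (2.7) and convexity of $\Psi$, the left side of (2.8) is at most $\lambda\theta(x_i)/2+b\lambda^2$. Hence $\lambda_i\ge\min\{1,\beta|\theta(x_i)|/(4b)\}$. Since $\psi$ is bounded below, (2.8) gives $\theta(x_i)\to0$.

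Let $\hat x$ minimize $\psi$, and apply (2.9) with $h=\hat x-x_i$. Convexity of $\psi$ yields

$$\theta(x_i)\le-\lambda[\psi(x_i)-\hat\psi]+b\lambda^2.$$

Thus $\limsup_i[\psi(x_i)-\hat\psi]\le b\lambda$ for every $\lambda\in(0,1]$. ■

**Proposition 2.2:** Algorithm 2.1 commutes with invertible affine changes of variables.

**Proof:** Such a change preserves the values of $\psi$, $q^j$, $\|h\|_x$, $\langle a^j,w\rangle$ and $\langle w,f^j_{xx}(x)w\rangle$ at corresponding arguments. It also preserves the set of solutions of (2.3). Every quantity in the algorithm is uniquely determined by these. ■

## 3. QUADRATIC CONVERGENCE

Let $\hat x$ be a minimizer of $\psi$, and put

$$g^j\triangleq\nabla f^j(\hat x),\qquad s^j\triangleq\hat\psi-f^j(\hat x)\ge0. \tag{3.1}$$

A *multiplier* is a $\mu\in\Sigma$ with $\sum_j\mu^jg^j=0$ and $\sum_j\mu^js^j=0$. At least one exists. We call $J\subset\underline m$ *sufficient* if it contains the support of a multiplier. The next two assumptions involve a constant $K\ge2$, and they remain true when $K$ is increased.

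**Assumption 3.1:** On $\bar B(\hat x,1/K)$, for every $j$, we have $\|\nabla f^j\|\le K$ and $\|f^j_{xx}\|\le K$, and $f^j_{xx}$ has Lipschitz constant $K$. On the same ball, $f^1_{xx}\succeq K^{-1}\mathrm{Id}$. ■

**Assumption 3.2:** If $\mu\in\Sigma$, $\|\sum_j\mu^jg^j\|\le1/K$ and $\sum_j\mu^js^j\le1/K$, then

$$\sum_j\mu^j\big[f^j_{xx}(\hat x)+g^j(g^j)^T\big]\succeq K^{-1}\mathrm{Id}. \tag{3.2}$$

■

If $f^j_{xx}(\hat x)\succeq K^{-1}\mathrm{Id}$ for all $j$, then Assumption 3.2 holds whatever the $g^j$ and $s^j$ may be. The following result covers the setting of [12, Section 3], since strict complementarity and second order sufficiency imply its hypothesis.

**Proposition 3.1:** Suppose that, for every multiplier $\mu$, the matrix $\sum_j\mu^jf^j_{xx}(\hat x)$ is positive definite on $\{h\mid\langle g^j,h\rangle=0\text{ whenever }\mu^j>0\}$. Then Assumptions 3.1 and 3.2 hold for some $K$.

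**Proof:** Assumption 3.1 holds for large $K$ by Assumption 2.1. If Assumption 3.2 failed for arbitrarily large $K$, compactness of $\Sigma$ would give a multiplier $\mu$ and a unit vector $h$ with

$$\sum_j\mu^j\big[\langle h,f^j_{xx}(\hat x)h\rangle+\langle g^j,h\rangle^2\big]=0.$$

All the terms are nonnegative, so they all vanish. This contradicts the hypothesis. ■

Assumptions 3.1 and 3.2 are in force in the rest of this section. We write $a\lesssim b$ if $a\le K^cb$, and we call $r>0$ *small* if $r\le K^{-c}$. In both cases $c$ denotes a sufficiently large absolute constant, independent of $m$ and $n$. In particular, if $a\lesssim r^\gamma$, then $a\le r^{\gamma'}$ for small $r$, for any fixed $\gamma'<\gamma$.

We first show that every step is superlinear. We then show that a step is quadratic unless one of finitely many numbers lies in an interval determined by the current error. The main theorem follows by counting how often this can occur.

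**Lemma 3.2:** If $J$ is sufficient and $\|z-\hat x\|\le K^{-3}$, then

$$\max_{j\in J}f^j(z)\ge\hat\psi+\|z-\hat x\|^2/(8K). \tag{3.3}$$

In particular, $\hat x$ is the only minimizer of $\psi$.

**Proof:** Let $\mu$ be a multiplier supported in $J$, and write $z=\hat x+\sigma u$, with $\|u\|=1$ and $\sigma\ge0$. If $\sum_j\mu^j\langle u,f^j_{xx}(\hat x)u\rangle\ge1/(2K)$, then Taylor's theorem gives

$$\sum_j\mu^jf^j(z)-\hat\psi\ge\frac{\sigma^2}{4K}-\frac{K\sigma^3}6\ge\frac{\sigma^2}{8K}.$$

Otherwise, (3.2) gives $\sum_j\mu^j\langle g^j,u\rangle^2\ge1/(2K)$, and so $\sum_j\mu^j|\langle g^j,u\rangle|\ge1/(2K^2)$. Since $\sum_j\mu^j\langle g^j,u\rangle=0$, some $j$ with $\mu^j>0$ satisfies $\langle g^j,u\rangle\ge1/(4K^2)$. For this $j$, convexity gives $f^j(z)-\hat\psi\ge\sigma/(4K^2)\ge\sigma^2/(8K)$.

Uniqueness follows from (3.3) and convexity of $\psi$. ■

The next lemma is the familiar estimate of order $3/2$; compare [1, 13].

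**Lemma 3.3:** Let $r=\|x-\hat x\|$ be small, and let $J$ be sufficient. Then $\Psi_J$ has a minimizer, and

$$\|y_J-\hat x\|\le6Kr^{3/2},\qquad|v_J-\hat\psi|\le2Kr^3. \tag{3.4}$$

Moreover,

$$\frac r{2\sqrt K}\le t(x)\le2\sqrt K\,r,\qquad\theta(x)\le-\frac{r^2}{16K}. \tag{3.5}$$

**Proof:** By Taylor's theorem,

$$|q^j(z)-f^j(z)|\le2Kr^3\qquad\text{if }\|z-\hat x\|\le r. \tag{3.6}$$

For such $z$, (3.3) gives $\Psi_J(z)-\Psi_J(\hat x)\ge\|z-\hat x\|^2/(8K)-4Kr^3$. The right side is positive on the sphere $\|z-\hat x\|=6Kr^{3/2}$. By convexity, $\Psi_J$ attains its minimum, and does so only inside this sphere. Next, $v_J\le\Psi_J(\hat x)\le\hat\psi+2Kr^3$, while (3.3) and (3.6) give $v_J\ge\hat\psi-2Kr^3$. This proves (3.4).

Taking $J=\underline m$, we obtain $r/2\le\|y(x)-x\|\le2r$ and $\theta(x)\le2Kr^3-r^2/(8K)$. These imply (3.5). ■

**Lemma 3.4:** Let $r_i\triangleq\|x_i-\hat x\|$ be small, and let the proposal $z_i$ be arbitrary. Then $\lambda_i=1$, and

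$$r_{i+1}\lesssim r_i^{7/5},\qquad r_{i+1}\le r_i^{4/3},\qquad\|x_{i+1}-\hat x\|_{x_i}\le\|z_i-\hat x\|_{x_i}. \tag{3.7}$$

**Proof:** We omit the index $i$ and the argument $x$. By (3.5), $4Kr^3\le t^{14/5}\le-\theta/2$. Since $\Psi(\hat x)\le v+4Kr^3$, we have $\hat x\in C(x)$. Hence projection onto $C(x)$ does not increase the distance to $\hat x$ in $\|\cdot\|_x$.

If $z\in C(x)$ and $\|z-\hat x\|\le r$, then (3.3), (3.4) and (3.6) give

$$\|z-\hat x\|^2/(8K)\le t^{14/5}+4Kr^3.$$

Thus $\|z-\hat x\|\lesssim r^{7/5}$, and in particular $\|z-\hat x\|\le r^{4/3}<r$. Since $C(x)$ is convex and contains $\hat x$, these bounds hold on all of $C(x)$. Finally, by (3.5) and (3.6),

$$\psi(x+h)-\psi(x)\le\theta/2+2Kr^3\le\theta/4\le\alpha\theta,$$

so the unit step is accepted. ■

Let $G_J$ be the matrix with columns $g^j$, $j\in J$. By its singular values we mean the square roots of the eigenvalues of $G_J^TG_J$. We define the interval

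$$W(r)\triangleq(r^3,r^{1/8}). \tag{3.8}$$

**Lemma 3.5:** Let $r=\|x-\hat x\|$ be small. Suppose that $J$ is sufficient, that $r\le|J|^{-8}$, that $s^j\le r^3$ for all $j\in J$, and that $G_J$ has no singular value in $W(r)$. Then

$$\|z_J(x)-\hat x\|\le2K^2r^2. \tag{3.9}$$

**Proof:** We use the notation of (2.3)-(2.5), and regard $\mu$ as a vector indexed by $J$. Let $A$ be the matrix with columns $a^j$, $j\in J$. Put $u\triangleq\hat x-y_J$, $\tau\triangleq t(x)^{3/2}$, and

$$\xi^j\triangleq q^j(y_J)+\langle a^j,u\rangle-v_J=q^j(\hat x)-v_J-\tfrac12\langle u,f^j_{xx}(x)u\rangle,\qquad j\in J.$$

By (3.4), (3.6) and the bound on $s^j$, we have $|\xi^j|\lesssim r^3$. Also,

$$a^j+f^j_{xx}(x)u=\nabla q^j(\hat x),\qquad\|\nabla q^j(\hat x)-g^j\|\le Kr^2/2. \tag{3.10}$$

Hence $\|a^j-g^j\|\lesssim r^{3/2}$, and (2.3) gives $\|G_J\mu\|\lesssim r^{3/2}$. Assumption 3.2 therefore applies to $\mu$. The matrix in (3.2) differs from $M$ by $\lesssim r$ in norm, so $M\succeq(2K)^{-1}\mathrm{Id}$.

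If $\mu^j>0$, then $\langle a^j,u\rangle=\xi^j$. Thus (2.3) and (3.10) give

$$Mu=G_J\mu+\sum_j\mu^j[\nabla q^j(\hat x)-g^j]+\sum_j\mu^j\xi^ja^j. \tag{3.11}$$

Write $\mu=\mu_1+\mu_2$, where $\mu_1$ lies in the span of the right singular vectors of $G_J$ with singular values at least $r^{1/8}$, and $\mu_2$ lies in the span of those with singular values at most $r^3$. The vectors $G_J\mu_1$ and $G_J\mu_2$ are orthogonal, and $\|\mu_2\|\le\|\mu\|\le1$. Therefore

$$\|\mu_1\|\le r^{-1/8}\|G_J\mu\|\lesssim r^{11/8},\qquad\|G_J\mu_2\|\le r^3.$$

Since $|J|^{1/2}\le r^{-1/16}$, we have $\|A-G_J\|\lesssim r^{23/16}$, and so $\|(A-G_J)\mu_1\|\lesssim r^{45/16}$. Substitution in (3.11) yields, for small $r$,

$$Mu=A\mu_1+\zeta,\qquad\|\zeta\|\le0.6Kr^2. \tag{3.12}$$

Let $w$ be the minimizer in (2.5), and let $e\triangleq u-w=\hat x-z_J(x)$. The optimality condition for $w$ reads $Mw+\tau^{-1}A(\xi-A^Te)=0$. Subtracting it from (3.12), we obtain

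$$Me+\tau^{-1}AA^Te=A\eta+\zeta,\qquad\eta\triangleq\mu_1+\xi/\tau. \tag{3.13}$$

By (3.5), $\|\xi\|/\tau\lesssim r^{23/16}$, so $\|\eta\|\lesssim r^{11/8}$. Take the scalar product of (3.13) with $e$, and use $\langle A^Te,\eta\rangle\le\tau^{-1}\|A^Te\|^2+\tau\|\eta\|^2/4$. The result is

$$\|e\|^2/(2K)\le\tau\|\eta\|^2/4+\|\zeta\|\,\|e\|.$$

Hence $\|e\|\le2K\|\zeta\|+(K\tau/2)^{1/2}\|\eta\|$. The first term is at most $1.2K^2r^2$ and the second is $\lesssim r^{17/8}$. This proves (3.9). ■

We now fix an absolute constant $p\ge24$ such that every $r\in(0,K^{-p}]$ is small in the sense needed in this paper. If $r_0\le K^{-p}$, then Lemma 3.4 applies at every iteration with $r_i>0$. Among these iterations, it has two consequences.

**(a)** If $k\ge i+12$, then $r_k^{1/8}\le r_i^3$, because $(4/3)^{12}>24$. Hence a given number belongs to $W(r_i)$ for at most 12 indices $i$.

**(b)** We have $r_{i+1}\le2^{-8}r_i$. Hence, for each integer $k\ge1$, at most $k$ indices satisfy $r_i>k^{-8}$.

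**Theorem 3.6:** Suppose that Assumptions 2.1, 3.1 and 3.2 hold. Then Algorithm 2.1 converges to $\hat x$ from every starting point. If $\|x_0-\hat x\|\le K^{-p}$, then all step sizes equal one, and

$$\|x_{i+1}-\hat x\|\le2K^3\|x_i-\hat x\|^2 \tag{3.14}$$

for all but at most $25m$ indices $i$.

**Proof:** Convergence follows from Theorem 2.1 and Lemma 3.2, and the assertion about step sizes from Lemma 3.4. Since $\theta(\hat x)=0$, only indices with $r_i>0$ need be considered.

Put $J_i\triangleq\{j\mid s^j\le r_i^3\}$. These sets are sufficient, and they decrease with $i$. We discard the index $i$ if

1. $r_i>m^{-8}$, or
2. some $s^j$ lies in $W(r_i)$, or
3. $G_{J_i}$ has a singular value in $W(r_i)$.

Suppose that $i$ is not discarded. By (3.4) and (3.6),

$$|q^j(y(x_i))-v(x_i)+s^j|\lesssim r_i^{3/2}\qquad\forall\,j\in\underline m.$$

In view of (3.5), $I(x_i)$ contains every $j$ with $s^j\le r_i^3$, and no $j$ with $s^j\ge r_i^{1/8}$. Hence $I(x_i)=J_i$. Lemma 3.5 and (3.7) now give $r_{i+1}\le K\|z_i-\hat x\|\le2K^3r_i^2$.

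By (b) and (a), the first two cases account for at most $m+12m$ indices. To count the third, let $\nu_i\in\{0,\dots,m\}$ be the number of singular values of $G_{J_i}$ which are less than $r_i^{1/8}$. By the Courant-Fischer theorem, $\nu_i$ is the largest dimension of a subspace of $\mathbb R^m$ whose nonzero elements $\mu$ are supported in $J_i$ and satisfy $\|\sum_j\mu^jg^j\|<r_i^{1/8}\|\mu\|$.

Suppose that the third case occurs at $i$, and that $k\ge i+12$. Then $J_k\subset J_i$ and $r_k^{1/8}\le r_i^3$. Hence $\nu_k$ is at most the number of singular values of $G_{J_i}$ below $r_i^3$, which is at most $\nu_i-1$. Since $\nu_i\ge1$ whenever the third case occurs, it occurs at most $m$ times in each residue class modulo 12. Altogether, at most $25m$ indices are discarded. ■

## 4. THE ALGORITHM (Many Functions)

When $m$ is much larger than $n$, the count in Theorem 3.6 can be reduced. By Carathéodory's theorem, some multiplier has a support $\hat J$ with at most $n+1$ elements. Lemma 3.5 shows that the proposal $z_{\hat J}(x_i)$ can be inaccurate only $O(d)$ times. The set $\hat J$ is unknown, but every proposal made at $x_i$ can be judged one iteration later, by comparison with $y(x_{i+1})$. This permits a weighted vote, as in [10].

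Let $\mathcal J$ be the family of nonempty subsets of $\underline m$ with at most $n+1$ elements, listed in a fixed order.

**Algorithm 4.1.**

*Data:* $x_0$, $\alpha$, $\beta$ as in Algorithm 2.1, and $D=9K^4$.

*Step 0:* Set $i=0$, and $\omega_J=1$ for all $J\in\mathcal J$.

*Step 1:* Compute $y(x_i)$, $\theta(x_i)$ and $t(x_i)$. Stop if $\theta(x_i)=0$.

*Step 2:* If $i\ge1$, halve $\omega_J$ for every $J\in\mathcal J$ such that

$$\|z_J(x_{i-1})-y(x_i)\|_{x_{i-1}}>D\,t(x_{i-1})^2. \tag{4.1}$$

*Step 3:* Compute $z_J(x_i)$ for all $J\in\mathcal J$. Put $z_i=z_J(x_i)$, where $J$ is the first set which maximizes the total weight of

$$\{J'\in\mathcal J\mid\|z_{J'}(x_i)-z_J(x_i)\|_{x_i}\le2D\,t(x_i)^2\}. \tag{4.2}$$

*Step 4:* Obtain $x_{i+1}$ from $z_i$ as in Algorithm 2.1, increase $i$ by one, and return to Step 1. ■

Theorem 2.1 and Lemma 3.4 apply to this algorithm, since they allow arbitrary proposals. All the points $z_J(x_i)$ are computed from the values and first two derivatives of the $f^j$ at $x_i$.

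## 5. QUADRATIC CONVERGENCE (Many Functions)

**Theorem 5.1:** Suppose that Assumptions 2.1, 3.1 and 3.2 hold. Then Algorithm 4.1 converges to $\hat x$ from every starting point. If $\|x_0-\hat x\|\le K^{-p}$, then all step sizes equal one, and

$$\|x_{i+1}-\hat x\|\le112K^6\|x_i-\hat x\|^2 \tag{5.1}$$

for all but at most $41\Lambda$ indices $i$.

**Proof:** Only (5.1) remains to be proved, and only indices with $r_{i+1}>0$ need be considered. Write $t_i=t(x_i)$. We say that $J$ *errs at* $i$ if its weight is halved in iteration $i+1$. By (3.4) and (3.7), $\|y(x_{i+1})-\hat x\|\lesssim r_i^{21/10}$. Hence

$$\|y(x_{i+1})-\hat x\|_{x_i}\le t_i^2. \tag{5.2}$$

Let $\hat J\in\mathcal J$ be the support of a multiplier. Then $s^j=0$ on $\hat J$, $|\hat J|\le d+1$, and $G_{\hat J}$ has at most $d$ nonzero singular values. By (a) and (b), Lemma 3.5 applies to $\hat J$ at all but at most $12d+d+1\le14d$ indices. When it applies, (3.5) gives

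$$\|z_{\hat J}(x_i)-\hat x\|_{x_i}\le2K^{5/2}r_i^2\le8K^{7/2}t_i^2.$$

In view of (5.2), $\hat J$ does not err at such an index. Its weight therefore never falls below $2^{-14d}$.

Call $i$ *bad* if the sets which err at $i$ carry at least half of the total weight used in Step 3 of iteration $i$. Each bad index multiplies the total weight by at most $3/4$. Hence the number $N$ of bad indices satisfies

$$2^{-14d}\le(3/4)^N|\mathcal J|.$$

If $m\le n+1$, then $\log_2|\mathcal J|\le m\le2d\le2\Lambda$. Otherwise $d=n$ and $|\mathcal J|\le(\mathrm em/(n+1))^{n+1}$, so that $\log_2|\mathcal J|\le2d\log_2(\mathrm em/d)\le3\Lambda$. In both cases, $N\le17\Lambda/\log_2(4/3)\le41\Lambda$.

Suppose that $i$ is not bad. The sets which do not err at $i$ carry more than half of the weight, and their proposals are within $2Dt_i^2$ of one another. The family (4.2) selected in Step 3 thus carries more than half of the weight, and so it contains a set which does not err. It follows that $\|z_i-y(x_{i+1})\|_{x_i}\le3Dt_i^2$. By (5.2), (3.7) and (3.5),

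$$r_{i+1}\le\sqrt K(3D+1)t_i^2\le112K^6r_i^2.\qquad ■$$

**Corollary 5.2:** Under Assumptions 2.1, 3.1 and 3.2, let $\|x_0-\hat x\|\le\rho\le K^{-p}$. Put $N=25m$ for Algorithm 2.1, and $N=41\Lambda$ for Algorithm 4.1. Then

$$\|x_i-\hat x\|\le\rho^{\frac12\max\{2^{\,i-N},\,(4/3)^i\}}\qquad\forall\,i\ge0. \tag{5.3}$$

**Proof:** Let $e_i\triangleq112K^6r_i$. Since $\rho$ is small, $e_0\le\rho^{1/2}$. By (3.7), $e_{i+1}\le e_i^{4/3}$ for every $i$. By Theorems 3.6 and 5.1, $e_{i+1}\le e_i^2$ for all but at most $N$ indices. ■

## 6. OPTIMALITY

An *evaluation* at $x$ returns $f^j(x)$, $\nabla f^j(x)$ and $f^j_{xx}(x)$ for all $j\in\underline m$. A *method* chooses its evaluation points adaptively, with unlimited memory and computation, and then outputs a point. Let $\mathcal P(m,n,K,\rho)$ be the class of problems (1.1) which satisfy Assumptions 2.1, 3.1 and 3.2 and have $\|\hat x\|\le\rho$.

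We shall hide the solution in a nested sequence of balls. Ordinarily, each radius is about the square of the preceding one. At about $\Lambda$ levels, up to a constant factor, we obtain the power $5/3$ instead, by making some of the active functions inactive.

If $m\ge16$, put $\gamma\triangleq\min\{n,\lfloor m/16\rfloor\}$ and $\ell\triangleq\lfloor\log_{16}(m/\gamma)\rfloor\ge1$. Then $d/32\le\gamma\le d$ and $\log_2(2m/\gamma)\le4\ell+5\le9\ell$. If $m<16$, put $\gamma=1$ and $\ell=0$, and note that $\Lambda\le2m$. In both cases,

$$\gamma\ell\ge\Lambda/288-1. \tag{6.1}$$

**Lemma 6.1:** Let $\rho>0$ be less than a suitable absolute constant, and let $S$ and $L$ be integers with $0\le S\le\gamma\ell$ and $L\ge2S$. For $1\le l\le L$, put $n_l=16$ if $l\in\{2,4,\dots,2S\}$, and $n_l=2^l$ otherwise. There exist radii $\rho=\rho_0>\dots>\rho_L$ with

$$\log(1/\rho_L)\le2^{L+1-S/4}\log(1/\rho), \tag{6.2}$$

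and, for each sequence $(b_1,\dots,b_L)$ with $b_l\in\{0,\dots,n_l-1\}$, a problem in $\mathcal P(m,n,2,\rho)$ and balls $B_l=B(c_l,\rho_l)$, with the following properties.

(i) $B_l$ depends only on $b_1,\dots,b_l$. For fixed $b_1,\dots,b_{l-1}$, the $n_l$ possible balls $B_l$ are disjoint.

(ii) The result of an evaluation at a point outside $B_l$ depends only on that point and on $b_1,\dots,b_l$.

(iii) The solution lies in $B(c_l,\rho_l/2)$ for every $l$.

(iv) $f^j_{xx}(x)\succeq\frac12\mathrm{Id}$ for all $j$ and $x$.

**Proof:** *Local modifications.* Fix a smooth $\phi:\mathbb R\to[0,1]$ which equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. To *add an affine function $a$ in $B(c,r)$* will mean to add $\phi(\|x-c\|^2/r^2)a(x)$. By the product rule, there is an absolute $\kappa\in(0,1/4]$ such that, if

$$|a(c)|\le2\kappa r^3,\qquad\|\nabla a\|\le2\kappa r^2, \tag{6.3}$$

then the added term and its first three derivatives are bounded in operator norm by $r^3$, $r^2$, $r$ and $1$, respectively. Its third derivative vanishes outside the shell $r/2<\|x-c\|<r$.

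*Radii.* Call the levels $2,4,\dots,2S$ *slow*, and the others *fast*. Put

$$\rho_l=\rho_{l-1}^{5/3}\ \ (l\text{ slow}),\qquad\rho_l=\kappa2^{-l-1}\rho_{l-1}^2\ \ (l\text{ fast}). \tag{6.4}$$

A slow level multiplies $\log_2(1/\rho_{l-1})$ by $5/3\le2^{3/4}$. A fast level multiplies it by $2(1+\epsilon_l)$, where

$$\epsilon_l=\frac{l+1+\log_2(1/\kappa)}{2\log_2(1/\rho_{l-1})}\le\frac{l+1+\log_2(1/\kappa)}{2(5/3)^{l-1}\log_2(1/\rho)}.$$

If $\rho$ is sufficiently small, then $\prod_l(1+\epsilon_l)\le2$, and (6.2) follows.

The centers will be $c_0=0$ and $c_l=c_{l-1}+2b_l\rho_le_l$, where the unit vector $e_l$ depends only on $b_1,\dots,b_{l-1}$. This gives (i). By (6.4), it also gives

$$B_l\subset B(c_{l-1},\rho_{l-1}/2). \tag{6.5}$$

We begin with $f^j(x)=\frac12\|x\|^2$ and $B_0=B(0,\rho)$. At level $l$ we add, in $B_{l-1}$, affine functions which satisfy (6.3) and depend only on $b_1,\dots,b_l$. This gives (ii).

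*The invariant.* Arrange the first $\gamma16^\ell$ functions in $\gamma$ groups of equal size. Any remaining functions will be copies of $f^1$. Fix weights $\pi_k\ge2^{-k}$, $k=1,\dots,\gamma$, with sum one. Initially all the functions in the groups are *live*. Some will be *retired*, after which they are never modified.

We call level $l$ *regular* if, once it is completed, there are vectors $u_k$ and a number $V$ such that every live function of group $k$ equals

$$\tfrac12\|x-c_l\|^2+\langle u_k,x-c_l\rangle+V\ \text{ on }B_l,\qquad\text{where }\sum_k\pi_ku_k=0. \tag{6.6}$$

Level 0 is regular. At a regular level the $u_k$ span a space of dimension at most $\gamma-1<n$. We can therefore select, by a fixed rule, a unit vector orthogonal to all of them.

*A fast level $l$.* The preceding level will always be regular. Let $e_l$ be the selected unit vector, and add to every live function

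$$a(x)=\tfrac12\|x-c_l\|^2-\tfrac12\|x-c_{l-1}\|^2. \tag{6.7}$$

Here $\|\nabla a\|=\|c_l-c_{l-1}\|\le\kappa\rho_{l-1}^2$ and $|a(c_{l-1})|\le\kappa^2\rho_{l-1}^4/2$. Since $\langle u_k,c_l-c_{l-1}\rangle=0$, relation (6.6) holds again, with the same $u_k$ and $V$.

*A slow level $l=2s$.* This level acts on group $k=\lceil s/\ell\rceil\le s$, and it requires a preparation at the fast level $l-1$. Put $e_l=e_{l-1}$ and $\sigma_b\triangleq2b\rho_l$ for $0\le b\le15$. Divide the live functions of group $k$ into 16 equal parts, numbered by $b$. This is possible because each group is used at most $\ell$ times. At level $l-1$, besides (6.7), add to part $b$ the function

$$a_b(x)=-\sigma_b\langle e_l,x-c_{l-1}\rangle/\pi_k. \tag{6.8}$$

At level $l$, add the constant $\sigma_{b_l}^2/\pi_k$ to part $b_l$. Add the constant $-1000\rho_l^2/\pi_k$ to the other parts, and retire them.

To verify (6.3), note that $\rho_{l-1}\le\rho^{2^s}$ and $1/\pi_k\le2^s$. For sufficiently small $\rho$, it follows that $1000\rho_{l-1}^{1/3}/\pi_k\le\kappa$ for all $s$. Hence the constants added at level $l$ have absolute value at most $\kappa\rho_{l-1}^3$. Also,

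$$\|\nabla a_b\|\le30\rho_{l-1}^{5/3}/\pi_k\le\rho_{l-1}\le\kappa\rho_{l-2}^2,\qquad|a_b(c_{l-2})|\le\kappa^2\rho_{l-2}^4.$$

Thus the sum of (6.7) and (6.8) satisfies (6.3) in $B_{l-2}$.

Write $\sigma=\sigma_{b_l}$, so that $c_l=c_{l-1}+\sigma e_l$. Since $e_l$ is orthogonal to all the $u_{k'}$, every live function now has the value $V+\sigma^2/2$ at $c_l$. Its gradient there is $u_{k'}+\sigma e_l$ in a group $k'\ne k$, and $u_k+\sigma e_l-\sigma e_l/\pi_k$ in group $k$. The $\pi$-weighted sum of these gradients is zero. Hence level $l$ is regular.

On $B_l$ we have $|a_b-a_{b_l}|\le30\cdot31\rho_l^2/\pi_k$. The newly retired functions therefore lie at least $\rho_l^2$ below the live functions of their group on $B_l$. All later modifications together change a live function by at most $\sum_{l'\ge l}\rho_{l'}^3<\rho_l^2$. Hence no retired function is active at $c_L$.

*Conclusion.* Since $L\ge2S$, level $L$ is regular. By (6.5), the shells used at different levels are disjoint, so the third derivatives of the $f^j$ are bounded by one. Moreover, $\|f^j_{xx}(x)-\mathrm{Id}\|\le2\rho\le1/2$ and $\|\nabla f^j(x)-x\|\le2\rho^2$. This proves (iv).

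By (6.6), $0\in\partial\psi(c_L)$, so $c_L$ is the solution. Relation (6.5) gives (iii) and $\|c_L\|\le\rho$. The preceding bounds give Assumptions 2.1, 3.1 and 3.2 with $K=2$. ■

We take $p$ large enough for Lemma 6.1 to apply whenever $\rho\le2^{-p}$.

**Theorem 6.2:** Let $m,n\ge1$, $K\ge2$, $0<\varepsilon\le\rho\le K^{-p}$, and $T=\log_2(\log\varepsilon/\log\rho)$.

(i) For every problem in $\mathcal P(m,n,K,\rho)$, Algorithm 4.1, started at the origin, produces a point within $\varepsilon$ of $\hat x$ in at most

$$T+41\min\{T,\Lambda\}+5 \tag{6.9}$$

evaluations. Algorithm 2.1 does so in at most $T+25\min\{T,m\}+5$ evaluations.

(ii) Suppose that a deterministic or randomized method uses at most $k$ evaluations and, for every problem in $\mathcal P(m,n,K,\rho)$, outputs a point within $\varepsilon$ of $\hat x$ with probability at least $1/2$. Then

$$k\ge T+\frac{\min\{T,\Lambda\}}{2304}-7. \tag{6.10}$$

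This remains true if success is required only when all the $f^j$ are strongly convex with modulus $1/2$.

**Proof:** (i) All step sizes equal one, so $x_i$ is obtained with at most $i+1$ evaluations. By (5.3), $\|x_i-\hat x\|\le\varepsilon$ as soon as $i\ge\min\{T+1+N,\,2.5(T+1)\}$. Both bounds follow.

(ii) The right side of (6.10) is negative if $T<6$, so let $T\ge6$. Apply Lemma 6.1 with

$$S=\min\{\gamma\ell,\lfloor T/4\rfloor\},\qquad L=\lfloor T+S/4\rfloor-2.$$

Then $L\ge T-3\ge2S$, and (6.2) gives $\rho_L\ge\sqrt\varepsilon>2\varepsilon$. The resulting problems belong to $\mathcal P(m,n,K,\rho)$. Choose $b_1,\dots,b_L$ independently and uniformly.

Consider first a deterministic method. We may suppose that it makes exactly $k$ evaluations, at $x_1,\dots,x_k$, and outputs $x_{k+1}$. We examine the levels in order, keeping a *current point*, which is initially $x_1$. Level $l$ is a *hit* if the current point lies in $B_l$, and a *miss* otherwise. After a hit, the current point is retained. After a miss, it is replaced by the next point of the method. If a miss occurs while the output is current, the examination ends.

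The point which is current when level $l$ is examined depends only on $b_1,\dots,b_{l-1}$. This follows by induction: after a miss at level $l$, Lemma 6.1(ii) shows that the evaluation at the current point, and hence the next point, is determined by $b_1,\dots,b_l$. By Lemma 6.1(i), level $l$ is therefore a hit with probability at most $1/n_l$. The number $H$ of hits satisfies

$$\mathbb E H\le\sum_l1/n_l\le1+S/16. \tag{6.11}$$

If a miss occurs at level $l$ while the output is current, then Lemma 6.1(iii) gives $\|x_{k+1}-\hat x\|\ge\rho_l/2>\varepsilon$. Thus, when the method succeeds, all $L$ levels are examined and at most $k$ of them are misses. In that event $H\ge L-k$.

For a randomized method, these conclusions hold for each outcome of its internal random choices, and we average over those outcomes. Since the probability of success is at least $1/2$, (6.11) gives $(L-k)/2\le1+S/16$. Hence

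$$k\ge L-2-S/8\ge T+S/8-5.$$

By (6.1), $S\ge\min\{T,\Lambda\}/288-1$, and (6.10) follows. ■

The number of exceptional steps in Theorem 5.1 is consequently of the best possible order. Consider any deterministic iteration which starts at the origin and uses one evaluation per step. Suppose that, throughout the class, its errors are nonincreasing and satisfy $r_{i+1}\le Cr_i^2$ for all but $N$ indices. Here $C\ge1$ may even depend on $m$, $n$ and $K$. For $\rho\le\min\{C^{-2},K^{-p}\}$, the proof of Corollary 5.2 shows that $T+N+3$ evaluations suffice. Taking $T\ge\Lambda$ in (6.10), we obtain $N\ge\Lambda/2304-10$.
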